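# On dispensing with the forecast in step-by-step control: a criterion for exact solvability and the price of the forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, at the start of each step of a time partition, the control side is told how the disturbance will behave during that step. We ask what is lost when this forecast is withdrawn and a non-anticipative strategy has to be used. Controls are arbitrary Borel functions with values in a compact set, and disturbances obey arbitrary functional constraints.

For systems $\dot x=f(t,u,v)$ with closed terminal targets that may depend on the disturbance, we find when feasibility for all partitions always yields a non-anticipative strategy. This happens if and only if, along each disturbance, the vectogram is convex almost everywhere on the closure of the set of branching instants.

For systems $\dot x=f(u,v)$ we compute the largest loss in the guaranteed result over all disturbance sets and all 1-Lipschitz costs, which may depend on the disturbance. For uniform partitions it equals, within a factor of 2, a quantity measuring how nearly the convexified vectograms are Minkowski summands of one body. For centrally symmetric planar vectograms we obtain the exact coefficient of the square root of the step.

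## Introduction

Let a system be driven on $[0,1]$ by a control $u$ and by a disturbance $v$ from a known set $\Omega$. Let $\alpha(v)$ be the set of controls that solve a given problem against $v$. Serkov [1] studied the construction of $u\in\alpha(v)$ along a partition $\Delta$ when the disturbance is known one step ahead. He proved that the construction is feasible exactly when the multifunction (m/f) $\alpha$ has a non-empty-valued multiselector that is non-anticipative at the instants of $\Delta$.

For a finite $\Omega$, under a mild condition, non-anticipativity at finitely many instants gives it at all instants [1, Cor. 3]; see also [2]. On the other hand, [1, Example 3], which has a countable set of controls, is feasible for every partition and admits no non-anticipative strategy. So even an arbitrarily short forecast can matter. We ask what is lost without it, in two senses.

The first concerns exact solvability. Theorem 1 describes the pairs $(f,\Omega)$, where $\dot x=f(t,u,v)$, for which feasibility for all partitions gives a non-anticipative strategy in every terminal problem. If all vectograms are non-convex, the condition is that the instants at which other disturbances branch off a given one form a set of Jordan content zero. Thus it fails for some countable sets $\Omega$.

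The second concerns the guaranteed result. Let $\Pi(\Delta)$ be the largest loss over all disturbance sets and 1-Lipschitz costs. For $\dot x=f(u,v)$, Theorem 2 expresses $\Pi(\Delta)$ exactly through a finite recursion of convex sets. Theorem 3 shows that a partition with $N$ steps, the longest being $d(\Delta)$, satisfies

$$\tfrac12\kappa(1/N)\le\Pi(\Delta)\le\kappa(d(\Delta)),$$

where $\kappa$ is defined from the vectograms alone. For centrally symmetric planar vectograms and uniform partitions $\Delta_N$, Theorem 4 gives

$$\lim_{N\to\infty}N\,\Pi(\Delta_N)^2=\frac1{8\pi}\int_0^{2\pi}a(\psi)^2\,d\psi .$$

Here $a(\psi)$ is the greatest length of an edge with normal angle $\psi$ among the convexified vectograms.

Theorem 1 is a non-anticipative form of the Lyapunov–Aumann convexity theorem [3]. It differs from the selection theorems [4, 5], in which a non-anticipative m/f is given in advance.

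Without functional constraints, the convergence of step-by-step values is classical [6–8]. Its counterpart for partially non-anticipative multiselectors is raised in [1, Sec. 6]. Our upper bounds use control with a guide [9] and Pontryagin's geometric difference [10]. The bound $O(\sqrt{d(\Delta)})$ is the usual outcome of the guide method and is not claimed as new.

The auxiliary game of Sec. 3 is related to balancing games [11–13] and to error diffusion, where polytopes with finitely many normals give a bounded error [14]. An alternative resembling Corollary 2 is known, under a non-degeneracy condition, for repeated games with incomplete information [15]. The link between balancing games and motion by curvature is due to Kohn and Serfaty [16]. To my knowledge, the criterion of Theorem 1 and the description of the loss for arbitrary vectograms have not appeared before.

Sec. 1 fixes notation, Sec. 2 treats exact solvability, Sec. 3 the loss in the guaranteed result, and Sec. 4 the planar constant. Sec. 5 contains examples, among them ordinary differential games with every convergence exponent in $[1/2,1]$. Sec. 6 lists open questions.

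## 1. Definitions and notation

Put $T=[0,1]$. Let $P,Q$ be non-empty compact subsets of Euclidean spaces, and let $\mathbf U,\mathbf V$ be the sets of all Borel functions from $T$ to $P$ and to $Q$. Let $f:T\times P\times Q\to\mathbb R^n$ be continuous, with $|f|\le\Lambda$, and put

$$x(t,u,v)=\int_0^tf(s,u(s),v(s))\,ds,\qquad E(t,q)=f(t,P,q),\qquad F(t,q)=\operatorname{co}E(t,q).$$

We call $E(t,q)$ the *vectogram*. A system $\dot z=A(t)z+g(t,u,v)$ with continuous data is brought to this form by its fundamental matrix.

Let $\Omega\subset\mathbf V$ be non-empty. An m/f $\beta$ from $\Omega$ to $\mathbf U$ is *$\tau$-non-anticipative* if, whenever $v=v'$ on $[0,\tau]$ and $u\in\beta(v)$, some $u'\in\beta(v')$ equals $u$ on $[0,\tau]$. It is *non-anticipative* if this holds for all $\tau\in T$.

For a partition $\Delta=\{0=\tau_0<\dots<\tau_N=1\}$, the $i$-th *step* is $(\tau_{i-1},\tau_i]$, its length is $\delta_i$, and $d(\Delta)=\max\delta_i$. The uniform partition with $N$ steps is $\Delta_N$. An m/f is *$\Delta$-non-anticipative* if it is $\tau_i$-non-anticipative for $i=1,\dots,N$. The same terms apply to single-valued maps. As in [1], no measurability in $v$ is required.

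We write $\mathbf N^0[\alpha]$ and $\mathbf N^0_\Delta[\alpha]$ for the sets of non-anticipative and of $\Delta$-non-anticipative m/f $\beta$ with $\varnothing\ne\beta(v)\subset\alpha(v)$ for all $v$. By [1, Thm. 1], the conditions $(\alpha,\Delta)$ are *feasible* if and only if $\mathbf N^0_\Delta[\alpha]\ne\varnothing$. We take this as the definition.

**Lemma 1.** *If $(\alpha,\Delta)$ are feasible, then $\alpha$ has a single-valued $\Delta$-non-anticipative selector.*

*Proof.* Let $\beta\in\mathbf N^0_\Delta[\alpha]$. For $i=1,\dots,N$ in turn, consider each class of disturbances that coincide on $[0,\tau_i]$. The set of restrictions to $[0,\tau_i]$ of elements of $\beta(v)$ is the same for all $v$ in the class. Choose an element of this set that extends the choice made at stage $i-1$. Stage $N$ gives the selector. ∎

Let $B$ be the closed unit ball of $\mathbb R^n$ and $h_K$ the support function of $K$. For convex compact sets $W,F$ put

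$$W\ominus F=\{z: z+F\subset W\},\qquad W\circ F=(W\ominus F)+F .$$

The set $W\circ F$ is the union of all translates of $F$ lying in $W$. It is convex, compact (possibly empty) and isotone in $W$. Moreover,

$$e\in W\circ F\iff\exists y\in F:\ e+F-y\subset W,\qquad (W\circ F)+\eta B\subset(W+\eta B)\circ F. \tag{1}$$

A *relaxed trajectory* for $v\in\mathbf V$ is a Lipschitz function $y$ with $y(0)=0$ and $\dot y(t)\in F(t,v(t))$ a.e. We use three standard facts [3, 17].

- (F1) If $y$ is a relaxed trajectory for $v$ and $I\subset T$ is an interval, then $\int_If(t,u,v)\,dt=\int_I\dot y\,dt$ for some Borel $u:I\to P$.
- (F2) The relaxed trajectories for $v$ form a compact subset of $C(T,\mathbb R^n)$.
- (F3) For a compact subset of a product of two Euclidean spaces, the lexicographically least point of a non-empty section is a Borel function of the parameter.

## 2. Removal of the forecast without loss

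A *target* assigns a closed set $M(v)\subset\mathbb R^n$ to every $v\in\Omega$. It defines the m/f

$$\alpha_M(v)=\{u\in\mathbf U: x(1,u,v)\in M(v)\}.$$

For distinct $v,w\in\Omega$, let $s(v,w)=\inf\{t:v(t)\ne w(t)\}$ be their *branching instant*. Put $S(v)=\{s(v,w):w\in\Omega\setminus\{v\}\}$, and let $D(v)$ be the closure of $S(v)$. Clearly,

$$s(v,w')<s(v,w)\ \Rightarrow\ s(w,w')=s(v,w'). \tag{2}$$

A *relaxed strategy* is a family $(y_v)_{v\in\Omega}$ in which $y_v$ is a relaxed trajectory for $v$ and $y_v=y_w$ on $[0,s(v,w)]$.

**Lemma 2.** *The conditions $(\alpha_M,\Delta)$ are feasible for all $\Delta$ if and only if some relaxed strategy satisfies $y_v(1)\in M(v)$ for all $v\in\Omega$.*

*Proof.* 1. Let such a strategy be given. By (F1), choose on the $i$-th step a control that produces the increment $y_v(\tau_i)-y_v(\tau_{i-1})$. The choice can be made a function of $v|_{[0,\tau_i]}$. With a fixed value at $t=0$, this defines a $\Delta$-non-anticipative selector of $\alpha_M$.

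2. Conversely, let $\mathbf b_N$ be the selector given by Lemma 1 for $\Delta_N$, and put $x_v^N=x(\cdot,\mathbf b_N(v),v)$. Then $x^N_v(t)=x^N_w(t)$ for $t\le s(v,w)-1/N$. Fix a free ultrafilter on $\mathbb N$ and let $y_v$ be the limit of $x_v^N$ along it, which exists by (F2). These limits form a relaxed strategy, and $y_v(1)\in M(v)$ because $M(v)$ is closed. ∎

**Theorem 1.** *For given $f$ and $\Omega$ the following are equivalent.*

(i) *For every target $M$, feasibility of $(\alpha_M,\Delta)$ for all $\Delta$ implies that $\alpha_M$ has a single-valued non-anticipative selector.*

(ii) *For every target $M$ with one-point values, feasibility of $(\alpha_M,\Delta)$ for all $\Delta$ implies $\mathbf N^0[\alpha_M]\ne\varnothing$.*

(iii) *For every $v\in\Omega$, the set $E(t,v(t))$ is convex for almost all $t\in D(v)$.*

*Proof.* 1. The implication (i)⇒(ii) is evident. Assume (iii), and let $(y_v)$ be given by Lemma 2. Put $D'(v)=D(v)\cup\{0,1\}$ and fix $p_0\in P$. We define a control $\mathbf a(v)$ in two parts.

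On each component $I$ of $T\setminus D'(v)$, use a control from (F1), chosen as a function of the triple $(I,\,v|_I,\,\int_I\dot y_v)$.

At $t\in D'(v)$, take the lexicographically least $p\in P$ for which $f(t,p,v(t))$ equals the left derivative of $y_v$ at $t$. If this derivative or such a $p$ does not exist, take $p_0$.

The function $\mathbf a(v)$ is Borel by (F3). By (iii), its velocity equals $\dot y_v$ a.e. on $D'(v)$, and the two have equal integrals over every $I$. Hence $x(1,\mathbf a(v),v)=y_v(1)\in M(v)$.

Let distinct $v,w$ coincide on $[0,\tau]$, so that $\tau\le s=s(v,w)$. Both $D'(v)$ and $D'(w)$ contain $s$, and by (2) they have the same intersection with $[0,s]$. If $t\le\tau$ lies in this intersection, then $\mathbf a(v)(t)=\mathbf a(w)(t)$, since $v(t)=w(t)$ and $y_v=y_w$ on $[0,t]$. Any other $t\le\tau$ lies in a common component $I\subset[0,s)$, whose triples for $v$ and $w$ are equal. So $\mathbf a$ is non-anticipative, and (i) holds.

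2. Suppose that (iii) fails for $v^*$, and write $S=S(v^*)$, $D=D(v^*)$. By (F3), choose a Borel function $g(t)\in F(t,v^*(t))$ at the greatest distance from $E(t,v^*(t))$. Then

$$g(t)\notin E(t,v^*(t))\quad\text{on a subset of }D\text{ of positive measure.} \tag{3}$$

We colour $S$ with the $2n$ signed coordinate vectors. Enumerate all pairs consisting of a colour and a rational open interval that contains infinitely many points of $S$. For each pair in turn, give that colour to an uncoloured point of $S$ in that interval. Colour the remaining points arbitrarily, and let $\ell(s)$ be the colour of $s$. Every non-isolated point of $D$ is then a limit of points of each colour.

Put $y_{v^*}(t)=\int_0^tg$. For $w\ne v^*$ and $s=s(v^*,w)$, let $y_w=y_{v^*}$ on $[0,s]$. For $t>s$, let $\dot y_w(t)$ be the lexicographically least maximizer of $\langle\ell(s),\cdot\rangle$ on $F(t,w(t))$.

This is a relaxed strategy. Indeed, take distinct $w,w'\ne v^*$. If one of them branches off $v^*$ before $s(w,w')$, then by (2) both do so at the same instant and use the same colour. Otherwise both trajectories equal $y_{v^*}$ up to $s(w,w')$. By Lemma 2, the target $M(w)=\{y_w(1)\}$ gives conditions that are feasible for all $\Delta$.

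3. Suppose that $\beta\in\mathbf N^0[\alpha_M]$. Take $u\in\beta(v^*)$ and put $e(t)=x(t,u,v^*)-y_{v^*}(t)$. Let $0\le\tau<s=s(v^*,w)$. Some $u'\in\beta(w)$ equals $u$ on $[0,\tau]$. The choice of $\dot y_w$ after $s$ gives

$$0=\langle\ell(s),x(1,u',w)-y_w(1)\rangle\le\langle\ell(s),e(\tau)\rangle+2\Lambda(s-\tau).$$

Hence $\langle\ell(s),e(s)\rangle\ge0$ for all $s\in S$, the case $s=0$ being trivial. By continuity, $e$ vanishes at every non-isolated point of $D$, that is, at all but countably many points of $D$.

The derivative of a Lipschitz function vanishes a.e. on its zero set. So $g(t)=f(t,u(t),v^*(t))$ a.e. on $D$, contrary to (3). Thus (ii) fails. ∎

## 3. The price of the forecast

In this section and the next, $f=f(u,v)$ (except in Corollary 1) and $Q$ has at least two points. We write $F(q)=\operatorname{co}f(P,q)$ and $d_0=\max_q\operatorname{diam}F(q)$.

A *cost* is a function $\sigma:C(T,\mathbb R^n)\times\Omega\to\mathbb R$ that is 1-Lipschitz in its first argument for the uniform norm, with $\sigma(0,\cdot)$ bounded. Put

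$$\alpha_\rho(v)=\{u\in\mathbf U:\sigma(x(\cdot,u,v),v)\le\rho\},$$

$$\rho_\Delta=\inf\{\rho:\mathbf N^0_\Delta[\alpha_\rho]\ne\varnothing\},\qquad\rho_*=\inf\{\rho:\mathbf N^0[\alpha_\rho]\ne\varnothing\}.$$

These are the optimal guaranteed results with and without the forecast, and $\rho_\Delta\le\rho_*$. The *price of the forecast* is

$$\Pi(\Delta)=\sup_{\Omega,\sigma}(\rho_*-\rho_\Delta).$$

We first show how to follow an unknown control for one step.

**Lemma 3.** *Let $g:P\times Q\to\mathbb R^n$ be continuous, $W$ convex and compact, $I=(\tau,\tau+\delta]\subset T$ and $\eta>0$. Suppose that $e\in W\circ\delta\operatorname{co}g(P,q)$ for all $q\in Q$. Then some rule assigns to each Borel $v:I\to Q$ a Borel $u:I\to P$, with $u(t)$ depending only on $v|_{(\tau,t]}$, so that*

$$e+\int_\tau^t\big(g(\bar u,v)-g(u,v)\big)\,ds\in W+\eta B\qquad\forall\bar u\in\mathbf U,\ \forall t\in I .$$

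*Proof.* By (1), for each $q$ there is $y(q)\in\operatorname{co}g(P,q)$ with $g(P,q)-y(q)\subset(W-e)/\delta$. The set on the right is convex and contains $0$.

Split $Q$ into Borel sets $Q_1,\dots,Q_k$ with points $q_j\in Q_j$ such that $|g(p,q)-g(p,q_j)|\le\eta/3$ on $P\times Q_j$. Each $y(q_j)$ is a finite convex combination of points of $g(P,q_j)$. So some piecewise constant function $\pi_j:[0,\infty)\to P$ of small period satisfies

$$\Big|\int_0^c\big(g(\pi_j(s),q_j)-y(q_j)\big)\,ds\Big|\le\frac\eta{3k}\qquad\forall c\ge0 .$$

Let $c_j(t)$ be the time that $v$ spends in $Q_j$ during $(\tau,t]$. When $v(t)\in Q_j$, put $u(t)=\pi_j(c_j(t))$ and $\hat v(t)=q_j$. The substitutions $c=c_j(s)$ give $|\int_\tau^t(g(u,\hat v)-y(\hat v))\,ds|\le\eta/3$. So the integral in the statement is within $\eta$ of

$$\int_\tau^t\big(g(\bar u,\hat v)-y(\hat v)\big)\,ds\in\frac{t-\tau}\delta(W-e)\subset W-e .\qquad∎$$

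For $R\ge0$ define convex compact sets $W_0^R\subset\dots\subset W_N^R$ by

$$W_N^R=RB,\qquad W^R_{i-1}=\bigcap_{q\in Q}W_i^R\circ\delta_iF(q). \tag{4}$$

**Theorem 2.** *For $\dot x=f(u,v)$ and every partition,*

$$\Pi(\Delta)=\min\{R\ge0:0\in W_0^R\}.$$

*The supremum defining $\Pi(\Delta)$ does not change if it is restricted to finite sets of piecewise constant disturbances and to costs of the form $|x(1)-m(v)|$.*

*Proof.* 1. Put $\varphi_N(e)=|e|$ and

$$\varphi_{i-1}(e)=\max_{q\in Q}\ \min_{y\in F(q)}\ \max_{p\in P}\ \varphi_i\big(e+\delta_i(f(p,q)-y)\big).$$

By induction these functions are convex and 1-Lipschitz. By convexity, the inner maximum does not change if $f(P,q)$ is replaced with $F(q)$. So (1) gives $W_i^R=\{\varphi_i\le R\}$. The minimum in the statement therefore exists and equals $R:=\varphi_0(0)$.

2. We show that $\Pi(\Delta)\le R$. Fix $\Omega$, $\sigma$, $\rho>\rho_\Delta$ and $\eta>0$. Let $\mathbf b$ be a $\Delta$-non-anticipative selector of $\alpha_\rho$. We construct a control $\mathbf a(v)$ step by step, with a fixed value at $0$, so that

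$$e(t):=x(t,\mathbf b(v),v)-x(t,\mathbf a(v),v)\in W_i^R+i\eta B\quad\text{on the }i\text{-th step.}$$

We have $e(0)=0\in W_0^R$. At the start of step $i$, the vector $e(\tau_{i-1})$ is determined by $v|_{[0,\tau_{i-1}]}$. By (1) and (4), Lemma 3 applies to this vector with $g=f$ and $W=W_i^R+(i-1)\eta B$. Its rule defines $\mathbf a(v)$ on the step.

The resulting map $\mathbf a$ is non-anticipative, and $|e(t)|\le R+N\eta$ on $T$. Hence $\rho_*\le\rho+R+N\eta$.

3. For the reverse inequality, fix $\eta>0$. Choose finite sets $P'=\{p^1,\dots,p^k\}\subset P$ and $Q'\subset Q$ so dense that replacing one argument of $f$ with a nearest point of the corresponding set changes $f$ by at most $\eta$. Then for all $i$ and $e$,

$$\exists q\in Q'\ \ \forall y\in F(q)\ \ \exists p\in P':\quad\varphi_i\big(e+\delta_i(f(p,q)-y)\big)\ge\varphi_{i-1}(e)-3\delta_i\eta . \tag{5}$$

Fix distinct $q^-,q^+\in Q$ and $\zeta\in(0,\min\delta_i)$, and put $\tau_i'=\tau_i-\zeta$. To a sequence $(q_i,p_i)_{i=1}^N$ in $Q'\times P'$ assign a disturbance $v$ as follows:

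- $v(0)=q^-$, and $v=q_i$ on $(\tau_{i-1},\tau_i']$;
- if $p_i=p^j$, then $v=q^+$ on $(\tau_i',\tau_i'+j\zeta/k]$ and $v=q^-$ on the rest of $(\tau_i',\tau_i]$.

Let $\Omega$ consist of these disturbances, and put $m(v)=\sum_i\delta_if(p_i,q_i)$. The restriction $v|_{[0,\tau_i]}$ determines $p_i$. So the control equal to $p_i$ on the $i$-th step is $\Delta$-non-anticipative. It shows that $\rho_\Delta\le2\Lambda N\zeta$ for the cost $|x(1)-m(v)|$.

4. Let $\beta\in\mathbf N^0[\alpha_\rho]$. Start with any $v\in\Omega$, any $u\in\beta(v)$ and $e_0=0$. For $i=1,\dots,N$ make two changes.

First, change $q_i$ to the point given by (5) for $e_{i-1}$. Replace $u$ with an element of the new set $\beta(v)$ that agrees with it on $[0,\tau_{i-1}]$. Let $y_i\in F(q_i)$ be the mean of $f(u,q_i)$ over $(\tau_{i-1},\tau_i']$.

Second, change $p_i$ to the point given by (5) for $y_i$. Replace $u$ again, now keeping it on $[0,\tau'_i]$. Put $e_i=e_{i-1}+\delta_i(f(p_i,q_i)-y_i)$.

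Later changes do not affect the mean $y_i$. So the final pair satisfies $|x(1,u,v)-\sum\delta_iy_i|\le2\Lambda N\zeta$, while (5) gives $|e_N|\ge R-3\eta$. Hence $\rho\ge R-3\eta-2\Lambda N\zeta$. It follows that $\rho_*-\rho_\Delta\ge R-3\eta-4\Lambda N\zeta$, with $\eta$ and $\zeta$ arbitrarily small. ∎

We now replace the recursion (4) with a problem about a single body. Call a pair of non-negative numbers $(r,\varepsilon)$ *admissible* if there is a convex compact set $K$, $0\in K\subset rB$, such that for every $q\in Q$ some convex compact set $G$ satisfies

$$K\subset F(q)+G\subset K+\varepsilon B. \tag{6}$$

Thus every $F(q)$ is a Minkowski summand of $K$ up to the error $\varepsilon$. Put

$$\kappa(\delta)=\inf\{\delta r+\varepsilon:(r,\varepsilon)\text{ is admissible}\}.$$

**Theorem 3.** *For $\dot x=f(u,v)$ and every partition $\Delta$ with $N$ steps,*

$$\tfrac12\kappa(1/N)\le\Pi(\Delta)\le\kappa(d(\Delta)).$$

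*Proof.* 1. Let $K$ realize an admissible pair $(r,\varepsilon)$. Put $\delta=d(\Delta)$ and $V_i=\delta K+\tau_i\varepsilon B$. Multiply (6) by $\delta_i$ and add $(\delta-\delta_i)K+\tau_{i-1}\varepsilon B$ to each term. We get $V_{i-1}\subset\delta_iF(q)+G'\subset V_i$ for some set $G'$, whence

$$V_{i-1}\subset V_i\circ\delta_iF(q). \tag{7}$$

Let $R=\delta r+\varepsilon$. Then $V_N\subset RB$, and backward induction gives $V_i\subset W_i^R$. Since $0\in V_0$, Theorem 2 yields $\Pi(\Delta)\le R$.

2. Now let $R=\Pi(\Delta)$ and $W_i=W_i^R$. All these sets contain $0$, and for every $q$

$$W_{i-1}\subset\delta_iF(q)+\big(W_i\ominus\delta_iF(q)\big)\subset W_i .$$

Add these inclusions over $i$ and use $\sum\delta_iF(q)=F(q)$. With $K=W_0+\dots+W_{N-1}$ and $G=\sum_i(W_i\ominus\delta_iF(q))$ we obtain

$$K\subset F(q)+G\subset W_1+\dots+W_N\subset K+RB .$$

So $(NR,R)$ is admissible, and $\kappa(1/N)\le2R$. ∎

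**Remark.** If $e\in rB$ and $y$ maximizes $\langle e,\cdot\rangle$ on $F(q)$, then $|e+z-y|^2\le r^2+d_0^2$ for all $z\in F(q)$. So $K=rB$ realizes the pair $(r,d_0^2/(2r))$, and

$$\kappa(\delta)\le d_0\sqrt{2\delta}. \tag{8}$$

The upper bound extends to state-dependent systems.

**Corollary 1.** *Let $\dot x=f(x,u,v)$, $x(0)=0$, where $f$ is continuous, bounded by $\Lambda$ and $L$-Lipschitz in $x$. Define $\Pi$ as before, and define $\kappa$ by requiring (6) for all the sets $\operatorname{co}f(x,P,q)$. Then, with $\delta=d(\Delta)$,*

$$\Pi(\Delta)\le \mathrm e^{L}\big(\kappa(\delta)+L\Lambda\delta\big).$$

*In particular, $\rho_\Delta\to\rho_*$ as $d(\Delta)\to0$, uniformly in $\Omega$ and $\sigma$.*

*Proof.* We repeat step 2 of the proof of Theorem 2. Let $x,\bar x$ be the trajectories for $u=\mathbf a(v)$ and $\bar u=\mathbf b(v)$. Let $\hat x=x(\tau_{i-1})$ on the $i$-th step, and put

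$$e(t)=\int_0^t\big(f(\hat x,\bar u,v)-f(\hat x,u,v)\big)\,ds .$$

By (7), Lemma 3 applies on step $i$ with $g=f(x(\tau_{i-1}),\cdot,\cdot)$ and $W=V_i+(i-1)\eta B$. This gives $|e|\le\delta r+\varepsilon+N\eta$. Since $\int_0^1|x-\hat x|\,ds\le\Lambda\delta/2$, we have

$$|\bar x(t)-x(t)|\le|e(t)|+L\Lambda\delta+L\int_0^t|\bar x-x|\,ds .$$

Gronwall's inequality gives the estimate. Convergence follows from (8), which holds here with $2\Lambda$ in place of $d_0$. ∎

The next corollary covers, for instance, right-hand sides that are affine in $u$ and polynomial in $v$, with a polytope $P$ and a semialgebraic $Q$.

**Corollary 2.** *Let $f(u,v)$, $P$ and $Q$ be semialgebraic, let all $F(q)$ be polytopes, and let $d_0>0$. If the edges of these polytopes have finitely many directions in total, then $\Pi(\Delta_N)\asymp N^{-1}$. Otherwise $\Pi(\Delta_N)\asymp N^{-1/2}$.*

*Proof.* 1. Let the unit vectors $\xi_1,\dots,\xi_k$ represent all edge directions, and put $K=\frac{d_0}2\sum_j[-\xi_j,\xi_j]$. Consider a line that avoids the normal cones of the faces of $F(q)$ of dimension at least 2. Along it, the slope of $h_{F(q)}$ jumps only at normals to an edge. The edge has length at most $d_0$, so the slope of $h_K$ jumps there by at least as much.

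Such lines are dense, so $h_K-h_{F(q)}$ is convex and hence is a support function. Thus (6) holds with $\varepsilon=0$, and $\Pi(\Delta_N)=O(1/N)$. Conversely, $W_{N-1}^R\ne\varnothing$ requires $2R\ge d_0/N$.

2. Suppose there are infinitely many directions. Let $\Sigma$ be the cone of those $\ell$ for which $\langle\ell,\cdot\rangle$ has more than one maximizer on some $F(q)$. This cone is semialgebraic. If it had measure zero, a non-zero polynomial would vanish on it. For each edge direction $\xi$, the cone contains a non-empty relatively open subset of $\xi^\perp$, so $\langle\cdot,\xi\rangle$ would divide that polynomial. This is impossible for infinitely many directions.

Hence there are $\eta>0$ and a set $\Sigma'\subset[-1,1]^n$ of positive measure such that each $\ell\in\Sigma'$ has, on some $F(q)$, two maximizers $z,z'$ with $|z-z'|\ge\eta$. For $0<\theta\le1$ and the coordinate vectors $\mathbf e_j$, put

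$$\nabla^2_\theta h(\ell)=\sum_{j=1}^n\big(h(\ell+\theta\mathbf e_j)+h(\ell-\theta\mathbf e_j)-2h(\ell)\big).$$

This expression is non-negative for convex $h$. For $\ell\in\Sigma'$ and the corresponding $q$, we have $\nabla^2_\theta h_{F(q)}(\ell)\ge\theta\sum_j|z_j-z_j'|\ge\theta\eta$. So (6) gives

$$\nabla^2_\theta h_K\ge\theta\eta-2n(\sqrt n+1)\varepsilon\quad\text{on }\Sigma'.$$

For an $r$-Lipschitz function of one variable, the integral of its second difference over $[-1,1]$ telescopes and is at most $2r\theta^2$. Hence the integral of $\nabla^2_\theta h_K$ over $[-1,1]^n$ is at most $n2^nr\theta^2$.

The two bounds give $r\theta^2+\varepsilon\ge c\theta$ for every admissible pair, with $c>0$ independent of $r,\varepsilon,\theta$. So $\kappa(\delta)\ge c\sqrt\delta$ for $\delta\le1$. Theorem 3 and (8) finish the proof. ∎

## 4. The exact constant in the plane

Let $n=2$ and $\nu(\psi)=(\cos\psi,\sin\psi)$. Let $a(\psi)$ be the maximum over $q$ of the length of the face of $F(q)$ with outer normal $\nu(\psi)$. This function is bounded and upper semicontinuous. Put

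$$c_f=\Big(\frac1{8\pi}\int_0^{2\pi}a(\psi)^2d\psi\Big)^{1/2},\qquad\|\Delta\|=\Big(\sum_i\delta_i^2\Big)^{1/2}.$$

We use the following known result on anisotropic curve shortening [18, 19].

- (F4) Let $\gamma$ be smooth, positive and $\pi$-periodic. Move the unit circle with inward normal velocity $\gamma(\psi)k$, where $k$ is the curvature and $\psi$ is the normal angle. The solution is unique and smooth, and has positive curvature, until it shrinks to a point.

The enclosed area decreases at the rate $\int_0^{2\pi}\gamma$, so the extinction time is $t_*=\pi/\int_0^{2\pi}\gamma$. By symmetry, the limit point is the origin.

**Theorem 4.** *Let $\dot x=f(u,v)\in\mathbb R^2$, and let every $F(q)$ have a centre of symmetry. Then $\Pi(\Delta)\ge c_f\|\Delta\|$ for every partition, and*

$$\Pi(\Delta)/\|\Delta\|\to c_f\quad\text{as}\quad d(\Delta)/\|\Delta\|\to0 .$$

*In particular, $\sqrt N\,\Pi(\Delta_N)\to c_f$.*

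*Proof.* 1. Let $R=\Pi(\Delta)$. The sets $W_i=W_i^R$ contain $0$. They are symmetric about $0$, because $-F(q)$ is a translate of $F(q)$.

Fix $i$ and $\eta>0$, and put $W=W_i+\eta B$. Choose a smooth convex body $W'$ of positive curvature with $W_{i-1}\subset W'\subset W_{i-1}+\eta B$. By (1), $W'\subset W\circ\delta_iF(q)$ for all $q$.

Let $w(\psi)$ be the point of $\partial W'$ with normal $\nu(\psi)$. The tangent at this point cuts a chord from $W$, and $w(\psi)$ divides the chord into parts of lengths $l_+(\psi)$ and $l_-(\psi)$. We claim that

$$l_+(\psi)+l_-(\psi)\ge\delta_ia(\psi).$$

Indeed, for each $q$ some translate of $\delta_iF(q)$ lies in $W$ and contains $w(\psi)$. Its face with normal $\nu(\psi)$ lies on a line $\langle\nu(\psi),\cdot\rangle=h$ with $h\ge h_{W'}(\nu(\psi))\ge0$. The length of the chord of $W$ on this line is an even function of $h$, concave on its support. It is therefore non-increasing for $h\ge0$, which proves the claim.

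Each of the two maps $(\psi,l)\mapsto w(\psi)\pm l\nu'(\psi)$, $l>0$, is a bijection onto the exterior of $W'$ with Jacobian of modulus $l$. Hence

$$\operatorname{area}(W\setminus W')=\frac14\int_0^{2\pi}(l_+^2+l_-^2)\,d\psi\ge\frac{\delta_i^2}8\int_0^{2\pi}a^2\,d\psi=\pi c_f^2\delta_i^2 .$$

Letting $\eta\to0$ and summing over $i$, we get $\pi R^2\ge\pi c_f^2\|\Delta\|^2$.

2. For the upper bound, take a smooth $\pi$-periodic function $\gamma>a^2/8$. Since $a$ is upper semicontinuous and $\pi$-periodic, $\int_0^{2\pi}\gamma$ can be made arbitrarily close to $\pi c_f^2$.

Let $A_t$ be the convex body bounded by the curve of (F4) at time $t$. Let $U(e)$ be the time at which the curve passes through $e$. The function $U$ is smooth for $0<|e|<1$. With $\nu$, $\gamma$ and $k$ taken for the level curve through $e$,

$$\nabla U=-\frac{\nu}{\gamma k},\qquad D^2U(\nu',\nu')=-k|\nabla U|=-\frac1\gamma .$$

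Fix $0<t_1<t_2<t_*$. We claim that for all sufficiently small $s>0$, all $e$ with $t_1\le U(e)\le t_2$ and all $q\in Q$,

$$\exists y\in F(q)\ \ \forall z\in F(q):\quad U(e+s(z-y))\ge U(e)-s^2. \tag{9}$$

3. Suppose that (9) fails along sequences $s_j\to0$, $e_j\to e$, $q_j\to q$. Let $\psi$ be the normal angle at $e$, and put $\gamma_0=\gamma(\psi)$. Let $\Phi$ be the face of $F(q)$ with normal $\nu(\psi)$, and let $m$ be its midpoint. Put $l(z)=\langle\nu'(\psi),z-m\rangle$, so that $|l|\le a(\psi)/2$ on $\Phi$.

Write $g_j=-\nabla U(e_j)$, and let $y_j$ maximize the concave function $\langle g_j,z\rangle-s_jl(z)^2/(2\gamma_0)$ on $F(q_j)$. Some $z_j\in F(q_j)$ violates the inequality in (9) for $y_j$. Passing to a subsequence, assume that $y_j\to y$ and $z_j\to z$. Then $y\in\Phi$. Taylor's formula turns the violation into

$$1<\frac{\langle g_j,z_j-y_j\rangle}{s_j}-\frac12D^2U(e)(z-y,z-y)+o(1). \tag{10}$$

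Multiplying by $s_j$ and passing to the limit gives $\langle\nu(\psi),z-y\rangle\ge0$. So $z\in\Phi$, and $z-y=(l(z)-l(y))\nu'(\psi)$.

The optimality of $y_j$ gives $\langle g_j,z_j-y_j\rangle\le s_j\,l(y_j)(l(z_j)-l(y_j))/\gamma_0$. Hence (10) yields

$$1\le\frac{2l(y)(l(z)-l(y))+(l(z)-l(y))^2}{2\gamma_0}=\frac{l(z)^2-l(y)^2}{2\gamma_0}\le\frac{a(\psi)^2}{8\gamma_0}<1 .$$

This contradiction proves (9).

4. By (9) and (1), $\partial A_t\subset A_{t-s^2}\circ sF(q)$ for $t\in[t_1,t_2]$ and small $s$. By convexity, the same inclusion holds for $A_t$. Put

$$R=\frac{\|\Delta\|}{\sqrt{t_2-t_1}},\qquad s_i=\frac{\delta_i}R,\qquad\theta_i=t_2-\sum_{j\le i}s_j^2 .$$

Then $\theta_0=t_2$ and $\theta_N=t_1$. If $d(\Delta)/\|\Delta\|$ is small, so are all the $s_i$, and backward induction gives $RA_{\theta_i}\subset W_i^R$. Thus $0\in W_0^R$, and

$$\limsup\Pi(\Delta)/\|\Delta\|\le(t_2-t_1)^{-1/2}.$$

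It remains to let $t_2-t_1\to t_*$, and then $1/t_*\to c_f^2$. ∎

## 5. Examples

### 5.1. Example 1

Here the criterion of Theorem 1 decides a problem with a fixed target. Let

$$\dot x=u-v,\qquad P=\{-1,1\},\qquad Q=\{-1,0,1\},\qquad M(v)=\{0\}.$$

Given $S\subset(0,1)$, let $\Omega$ consist of $0$ and the functions $\pm\mathbf 1_{(s,1]}$, $s\in S$. The family $y_v\equiv0$ is a relaxed strategy, so every partition is feasible. If $\overline S$ has measure zero, Theorem 1 gives a non-anticipative strategy.

Conversely, let $\beta\in\mathbf N^0[\alpha_M]$ and $u\in\beta(0)$. We have $\dot x\le0$ when $v=1$ and $\dot x\ge0$ when $v=-1$. Hence $x(s,u,0)=0$ on $S$, and so on $\overline S$. Since $|\dot x|=1$ a.e. along this trajectory, $\overline S$ has measure zero.

Let $S$ be the set of midpoints of the gaps of a Cantor set. The problem is solvable without a forecast for the middle-thirds set, and unsolvable for a Cantor set of positive measure. The two disturbance sets are countable and can be chosen to differ only by a continuous change of time.

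### 5.2. Example 2

Let $\dot x=u(\cos v,\sin v)$, with $P=[-1,1]$ and a compact $Q\subset[0,\pi]$ having at least two points. The function $a$ equals $2$ on a set of measure $2\operatorname{mes}Q$ and vanishes elsewhere. By Theorem 4,

$$N\,\Pi(\Delta_N)^2\to\operatorname{mes}Q/\pi .$$

Theorem 3 also gives the order when $\operatorname{mes}Q=0$. Let $\mathcal N(\theta)$ be the largest size of a subset of $Q$ with mutual distances at least $2\theta$. The sum $K$ of the segments $F(q)$ over such a largest subset realizes the pair $(\mathcal N(\theta),4\theta)$. To obtain $G$ in (6), omit the nearest segment from the sum and add $2\theta B$.

Conversely, let $K$ realize $(r,\varepsilon)$ with $0<\theta=4\varepsilon\le1$. Regard $h_K$ as a function of the angle. The length measure $\mu_K=h_K+h_K''$ has total mass at most $2\pi r$ [20], and

$$h_K(\psi+\theta)+h_K(\psi-\theta)-2h_K(\psi)\cos\theta=\int_{|s-\psi|<\theta}\sin(\theta-|s-\psi|)\,d\mu_K(s).$$

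At $\psi=q+\pi/2$, $q\in Q$, the inclusions (6) bound the left side below by $2\sin\theta-2\varepsilon\ge\theta/2$. So $\mathcal N(\theta)$ disjoint arcs have mass at least $1/2$ each, and $r\ge\mathcal N(\theta)/(4\pi)$. Pairs with $\varepsilon>1/4$ affect only the constants. Therefore

$$\Pi(\Delta_N)\asymp\inf_{0<\theta\le1}\big(\theta+\mathcal N(\theta)/N\big).$$

If $\mathcal N(\theta)\asymp\theta^{-d}$, as for a uniform Cantor set of dimension $d$, the price has order $N^{-1/(1+d)}$.

### 5.3. Example 3

Intermediate orders also occur in ordinary differential games, with $\Omega=\mathbf V$ and a cost that depends only on $x(1)$. Identify $\mathbb R^2$ with $\mathbb C$. Fix $\lambda\in[0,1/2]$, put $\mu=1/(2-2\lambda)$, and let

$$\dot x=\mathrm e^{\mathrm iv}u,\qquad Q=[0,2\pi],\qquad P=\{-w+\mathrm iz:0\le w\le1,\ |z|\le w^\lambda\},\qquad\sigma=-|x(1)|,$$

where $0^0=1$. The exponent $\mu$ ranges over $[1/2,1]$. We show that

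$$\tfrac1{64}N^{-\mu}\le\rho_*-\rho_{\Delta_N}\le\sqrt5\,N^{-\mu}.$$

1. Against a $\Delta_N$-non-anticipative selector, let $v=\arg x(\tau_{j-1})$ on step $j$, with $\arg0=0$. The mean control $-w+\mathrm iz$ on that step lies in the convex set $P$. So $r_j=N|x(\tau_j)|$ satisfies

$$r_j^2=(r_{j-1}-w)^2+z^2\le r_{j-1}^2+2(w^{2\lambda}-r_{j-1}w).$$

The last term never exceeds $2$. If $r_{j-1}\ge\varrho:=N^{1-\mu}$, it is non-positive for $w\ge N^{-\mu}$, and at most $2N^{-2\lambda\mu}=2\varrho^2/N$ for smaller $w$. Hence $r_N^2\le3\varrho^2+2\le5\varrho^2$, and Lemma 1 gives $\rho_{\Delta_N}\ge-\sqrt5N^{-\mu}$. The control $u=0$ shows that $\rho_*\le0$, so $\rho_*=0$.

2. Put $\theta=N^{-1/2}$ and $w=(\theta/4)^{2\mu}$, so that $w^\lambda\theta/2=2w$. The three controls $0$ and $-w\pm\mathrm iw^\lambda$ have the support function

$$h(\phi)=\max\{0,\ w^\lambda|\sin\phi|-w\cos\phi\}.$$

If $\phi$ is at distance at least $\theta$ from $2\pi\mathbb Z$, then $h(\phi)\ge w$. For $\cos\phi\ge0$ this follows from $|\sin\phi|\ge\theta/2$, and otherwise from $w^\lambda\ge w$. Hence $h(\phi+\theta)+h(\phi-\theta)\ge w$ for every $\phi$.

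Let $\psi_0=0$. Knowing $v$ on step $j$, choose $\psi_j=\psi_{j-1}\pm\theta$ and a control with these three values so as to maximize $X_j=\langle \mathrm e^{\mathrm i\psi_j},x(\tau_j)\rangle$. Averaging over the two signs gives

$$X_j\ge X_{j-1}\cos\theta+\frac w{2N}.$$

Since $\cos^N\theta\ge1/2$, we get $|x(1)|\ge X_N\ge w/4\ge N^{-\mu}/64$. Thus $\rho_{\Delta_N}\le-N^{-\mu}/64$.

## 6. Conclusion

For state-independent dynamics, the two kinds of loss depend on different data. Exact solvability is governed by where the disturbances branch and where the vectogram is non-convex. The worst-case loss in the guaranteed result, in the autonomous case, is governed only by the shapes of the convexified vectograms.

Several questions remain open. Theorem 1 concerns all targets at once and does not decide an individual problem when (iii) fails. Its proof rests on (F1) and does not cover dynamics that are nonlinear in the state, for which we have only the upper bound of Corollary 1. Finally, the area argument of Theorem 4 uses both the plane and central symmetry, and we have not determined the constant without these assumptions.
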